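# The Complexity of Imitation Learning with a Value-Based Prior from a Few Observed Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *value-based prior* makes the log prior probability of a mentor's policy proportional to its value in a Markov Decision Process (MDP). Syed and Schapire gave an alternating maximization algorithm for finding a stationary point of the resulting log posterior, and hoped to show that it finds the global maximum. We determine how far such guarantees can go when the data contain a fixed number $d$ of observed decisions. Our main construction shows that the log posterior, maximized over the unobserved part of the policy, can approximate any efficiently computable smooth function on a $d$-dimensional box, up to a shift and an exponentially small scale factor. When the tolerance is written in binary, global maximization is NP-hard already for $d=1$. A stationary point can be found in polynomial time for $d=1$, but finding one is CLS-hard for $d=2$. Additive error $\epsilon$ can be achieved in time $\epsilon^{-d/2}$, up to a factor polynomial in the input size and $\log(1/\epsilon)$, and this exponent is optimal under the Strong Exponential Time Hypothesis. Finally, we show unconditionally that alternating maximization can need $2^n$ sweeps on an instance of size $\mathrm{poly}(n)$ with $d=1$.

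## 1 Introduction

Planning in a finite-horizon MDP and fitting a tabular policy to demonstrations are both easy. The first is solved by dynamic programming, and the second by counting. Syed and Schapire [13] combined them: their apprentice maximizes the log likelihood of the demonstrations plus a multiple of the policy's value. They proposed to optimize one time step at a time, and proved, under an interiority assumption, that this procedure converges to a stationary point. They observed fast convergence in practice, and named convergence to the global maximum as a goal for future work.

There are thus two natural ways to improve their result. One could ask for a better solution, or for a bound on the time needed to reach a stationary one. Both requests seem most modest when data are scarce, which is also when a prior is most useful. If the mentor has been seen making only one or two decisions, the problem differs from ordinary planning by only one or two logarithms.

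In this paper, we show that those logarithms are enough to make it hard. Let $d$ be the number of demonstrated steps at which the choice of action affects the transition. With the tolerance written in binary, the picture is as follows.

| Observed decisions | Stationary point | Global maximum |
|---|---|---|
| $d=0$ | polynomial time | polynomial time |
| $d=1$ | polynomial time | NP-hard |
| any fixed $d\ge2$ | CLS-hard | NP-hard |

The class CLS captures gradient descent on general smooth functions over bounded domains [6]. So after two observed decisions, even a stationary point is as hard to find as it is for an arbitrary smooth objective on a box. The reason is that the log posterior can essentially *be* an arbitrary smooth objective (Theorem 4.6).

Our hard instances have two actions and known, time-dependent transitions. Their numbers have polynomially many bits, but the tolerances are exponentially small and the weight on the prior may be exponentially large. Small tolerances are unavoidable for fixed $d$, since we can approximate the global maximum in time roughly $\epsilon^{-d/2}$. We prove that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

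Sections 2 and 3 cover earlier work and definitions. Section 4 gives the construction and derives the complexity results. Section 5 gives two examples on which alternating maximization itself fails.

## 2 Related Work

When every action is demonstrated equally often everywhere, the objective of [13] is a value function with a log barrier. Agarwal *et al* [1] showed that stationary points of such objectives have nearly optimal value if the barrier is weak and the initial distribution is exploratory. Banijamali *et al* [2] and Li [11] proved NP-hardness of policy optimization for restricted policy classes and for uncertain models, respectively. Here there is a single known model, and every Markov policy is allowed.

The closest results concern quadratic programs with few nonconvex directions. Pardalos and Vavasis [12] proved NP-hardness with one negative eigenvalue, and Vavasis [14] gave a grid-based approximation scheme whose idea we reuse. A recent preprint [4] proves that finding KKT points of box-constrained quadratic programs is CLS-complete with two negative eigenvalues. Those reductions can use an arbitrary polytope or an arbitrary convex quadratic. We have only maxima, nonnegative averages and $d$ fixed logarithms. Our source of CLS-hardness is the theorem of Fearnley *et al* [6].

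Approximating a parabola or circle to exponential accuracy with a small construction is a known idea; see Ben-Tal and Nemirovski [3], Yarotsky [15], and, for convex maxout networks, Hundrieser *et al* [8]. Lemma 4.1 is a version of it. Our removal of negative input weights follows Hertrich and Loho [7, Proposition 3.2]. Approximating a function by computing with the digits of its argument also appears in [6], but with circuits that can subtract. Finally, Fearnley [5] proved exponential lower bounds for policy iteration with an infinite horizon. Our slow example has a finite horizon and is caused by the likelihood term.

## 3 Problem Formulation

We use the model of [13]. An *instance* consists of a finite MDP, a list of demonstrated trajectories, and a weight $\alpha\ge0$. The MDP has a horizon $H$, state rewards $R(s)$, an initial distribution $\mathbf p^0$, and transition probabilities that may depend on time. All numbers are rationals written in binary, and $N$ denotes the size of the instance.

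A *node* is a state-time pair $u=(s,t)$. A policy $\pi$ takes action $a$ at $u$ with probability $\pi_{ua}$, and $K_{ua}$ counts how often the mentor did so. The log posterior is

$$L(\pi)=\sum_{u,a}K_{ua}\log\pi_{ua}+\alpha V(\pi),\qquad V(\pi)=E\Big[\sum_{t=0}^H R(s_t)\Big].$$

Call $(s,t)$ a *decision node* if $t<H$ and some two actions have different transition distributions there. At any other node the policy has no effect on $V$, and the likelihood term is maximized separately by the empirical frequencies. We therefore drop those terms. The number of *observed decisions*, $d$, is the sum of the remaining counts.

A policy is *$\epsilon$-optimal* if it maximizes $L$ to within $\epsilon$. It is *$\epsilon$-stable* if $L(\pi)$ is finite and no change at a single node increases $L$ by more than $\epsilon$. Since $L$ is concave at each node, the $0$-stable policies are exactly the stationary (KKT) points, including those on the boundary. Stability is a weak requirement, which strengthens our lower bounds. For example, it holds whenever no update of a single time step gains more than $\epsilon$.

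Throughout, $d$ is fixed, constants in $O(\cdot)$ depend only on $d$, and $|\cdot|$ is the Euclidean norm.

## 4 Construction and Analysis

In the instances we construct, the $d$ decisions are observed at distinct nodes. Let $p_i$ be the probability of the $i$th demonstrated action, and put

$$x_i=1-\tfrac34p_i .$$

We write a policy as $(x,\sigma)$, where $x\in X=[\frac14,1)^d$ and $\sigma$ describes all other nodes. Then

$$\bar L(x,\sigma)\triangleq L(x,\sigma)-d\log\tfrac43=\sum_i\log(1-x_i)+\alpha V(x,\sigma).$$

The function $\max_\sigma\alpha V(x,\sigma)$ is convex and piecewise linear in our instances, with exponentially many pieces. We will use these pieces to cancel the logarithms on the window $\mathcal W=[\frac14,\frac12]^d$, which corresponds to $p\in[\frac23,1]^d$, and to leave a prescribed remainder.

### 4.1 Circuits

A *circuit* computes a function on $[0,1]^d$ by a sequence of gates of three kinds:

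- A *leaf* is a rational affine function.
- A *sum* is a nonnegative rational combination of earlier gates.
- A *blend* of earlier gates $g,g'$ is
$$M(g,g',w)=\max_{0\le\lambda\le1}\big\{(1-\lambda)g+\lambda g'+\lambda(1-\lambda)w\big\},$$
where $w$ is an affine function with nonnegative rational coefficients.

Note that $M(g,g',0)=\max(g,g')$. A circuit is *plain* if all its blends are of this form.

Each gate $g$ has a *slope bound* $m(g)\in\mathbb Q^d$. At a leaf it is the gradient. At a sum it is the corresponding combination of slope bounds, and at a blend it is $\min(m(g),m(g'))$. Minima and inequalities of vectors are coordinatewise. The slope bound of a circuit is that of its last gate.

Let $M_k$ be defined like $M$, with $\lambda$ restricted to multiples of $2^{-k}$.

**Lemma 4.1.** *$M_k(g,g',w)$ can be computed from $g,g',w$ with $O(k+1)$ sums and maxima, with slope bound at least $\min(m(g),m(g'))$. Moreover, $0\le M-M_k\le4^{-k}w$.*

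*Proof.* Let $\phi(\lambda)$ be the expression being maximized. Set $E_0=g$, $O_0=g'$, and

$$E_{j+1}=\max(E_j,O_j),\qquad O_{j+1}=\tfrac12(E_j+O_j)+4^{-j-1}w .$$

We claim that $E_j$ and $O_j$ are the maxima of $\phi$ over the even and the odd multiples of $2^{-j}$ in $[0,1]$. This is clear for $j=0$, and the inductive step is immediate for $E_{j+1}$.

For $O_{j+1}$, let $\lambda^*$ maximize $\phi$ on $[0,1]$. Since $\phi$ is concave and at most quadratic, it is a nonincreasing function of $|\lambda-\lambda^*|$. Two adjacent multiples of $2^{-j}$ that bracket $\lambda^*$ are therefore each the best of their parity. Hence $E_j+O_j$ is the maximum of $\phi(\lambda)+\phi(\lambda')$ over adjacent multiples. For every such pair,

$$\tfrac12\big(\phi(\lambda)+\phi(\lambda')\big)+4^{-j-1}w=\phi\big(\tfrac{\lambda+\lambda'}2\big),$$

which proves the claim. Thus $M_k=E_{k+1}$.

The slope bound follows from $m(w)\ge0$. There is no error if $\lambda^*$ is an endpoint, and otherwise $\phi(\lambda^*)-\phi(\lambda)=w(\lambda-\lambda^*)^2$. $\square$

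Suppose a circuit has $n$ gates, and $C\ge1$ bounds the total weight in each sum. Replacing every blend by $M_k$ changes the output by at most $nC^n4^{-k}\max w$. So any circuit can be made plain, with error $\zeta$ and no decrease in its slope bound, in time polynomial in its size and $\log(1/\zeta)$.

### 4.2 Construction procedure

#### 4.2.1 Step 1: Turn a circuit into an MDP

Let $G$ be a plain circuit, and let $\sigma$ assign to each maximum a distribution over its two inputs. Replacing the maxima by these averages gives an affine function $G_\sigma$, and $G=\max_\sigma G_\sigma$.

**Lemma 4.2.** *Given a plain circuit with $m(G)\ge0$ and a rational $\xi>0$, one can construct in polynomial time a two-action instance with $d$ observed decisions, and a rational $\epsilon'\in(0,\xi]$, as follows. The unobserved decision nodes correspond to the maxima of $G$. Every policy satisfies*

$$|\alpha V(x,\sigma)-G_\sigma(x)|\le\xi,$$

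*and every $\epsilon'$-stable policy satisfies $G_\sigma(x)\ge G(x)-\xi$.*

*Proof.* First replace each gate $g$ by $\tilde g=g-m(g)\cdot x$. Leaves become constants, and sums keep their weights. A maximum of $g_1,g_2$ becomes

$$\tilde g=\max_{j=1,2}\big\{\tilde g_j+(m(g_j)-m(g))\cdot x\big\},$$

in which the coefficients of $x$ are nonnegative. Add $m(G)\cdot x$ at the output. This preserves every $G_\sigma$, so we may assume that each leaf is a constant or a variable $x_i$.

Number the gates $g_1,\dots,g_n$ in order. Let $C\ge1$ bound the absolute values of the constants and the total weight in each sum. The MDP has horizon $n+1$. Its states are the gates, states $o_1,\dots,o_d$, and three states $+,-,0$. States $+$ and $-$ have rewards $1$ and $-1$, and all others have reward zero. The transitions are as follows, with all unassigned probability going to state $0$.

- Gate $j$, unless it is a constant, waits until time $n-j$ and then moves. At a maximum, the action selects an input $k$, which is entered with probability $C^{k-j}$. A sum $\sum_kc_kg_k$ moves to $k$ with probability $c_kC^{k-j}$. A leaf $x_i$ moves to $o_i$ with probability $C^{-j}$.
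- A constant gate $g_j=b$ waits until time $n$, and then moves to state $\mathrm{sign}(b)$ with probability $|b|C^{-j}$.
- State $o_i$ waits until time $n$. Then the first action leads to $+$ with probability $\frac14$, and the second leads to $+$ with probability $1$.

Demonstration $i$ starts at $o_i$ and always takes the first action, so it contains one observed decision. The value of $o_i$ is $x_i$. By induction, the value of gate $j$ is $C^{-j}(g_j)_\sigma(x)$.

Put $\eta=\xi/(n+d)$. Choose $\alpha$ and $\mathbf p^0$ so that $\alpha\mathbf p^0$ gives weight $\eta$ to every gate and every $o_i$, and additional weight $C^n$ to gate $n$. All values lie in $[-1,1]$, so the first claim follows.

Let $\epsilon'=\eta\xi/(nC^n)$. Each decision node is reached with probability at least $\eta/\alpha$. Under an $\epsilon'$-stable policy, the value at each maximum is therefore within $\epsilon'/\eta$ of the value of its better action. By induction, gate $j$ has value at least $C^{-j}g_j(x)-j\epsilon'/\eta$. Taking $j=n$ proves the second claim. $\square$

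#### 4.2.2 Step 2: Cancel the likelihood

Say that a circuit *realizes* $F$ if it computes $F(x)+|x|^2$. Define a convex, nondecreasing function $\psi$ on $[0,1)$ by $\psi=0$ on $[0,\frac12]$ and

$$\psi'(y)=\frac{y^2}{1-y}-\frac12=\frac{(y-\frac12)(y+1)}{1-y}\qquad(y\ge\tfrac12).\tag{1}$$

**Lemma 4.3.** *Suppose a circuit with slope bound at least $-1$ realizes $F$, and let*

$$\Psi(x)=\tfrac12F(x)-\sum_i\psi(x_i).$$

*Given a rational $\zeta>0$, one can construct in polynomial time a two-action instance with $d$ observed decisions, and a rational $\epsilon'>0$, such that:*

*(a) $|\max_\sigma\bar L(x,\sigma)-\Psi(x)|\le\zeta$ for all $x\in X$.*

*(b) Let $(x,\sigma)$ be $\epsilon'$-stable, let $e=\pm e_i$ be a coordinate direction, and let $0<r\le(1-x_i)/4$. If $x+re\in X$, then*

$$\Psi(x)-\Psi(x-re)\le\zeta+\frac{2r^2}{(1-x_i)^2}.\tag{2}$$

*Proof.* Let $P_j(y)=y^j$ on $[0,\frac12]$, continued along its tangent on $[\frac12,1]$. Thus $P_1(y)=y$. For $j\ge2$, put $k=\lceil j/2\rceil$, $\tau=2^{k-j}$ and $w=y^{2k-j}\in\{1,y\}$. We claim that

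$$P_j=\max_{0\le s\le\tau}\{2sP_k-s^2w\}=M(0,\;2\tau P_k-\tau^2w,\;\tau^2w).$$

The second equality is the substitution $s=\tau\lambda$. For $y\le\frac12$, the maximum is attained at $s=y^{j-k}$ and equals $y^j$. For $y\ge\frac12$ we have $P_k\ge\tau w$, so it is attained at $s=\tau$. This gives an affine function of slope $j2^{1-j}$, proving the claim.

The resulting circuits satisfy $m(P_j)\ge-(j-2)2^{1-j}$ for $j\ge2$. Indeed, $m(P_2)=0$, and for $j\ge3$ induction gives

$$m(P_j)\ge-\big(2(k-2)+(2k-j)\big)2^{1-j}\ge-(j-2)2^{1-j}.$$

Let $\Phi(y)=y+\sum_{j\ge3}P_j(y)/j$. Every partial sum has slope bound at least $1-\sum_{j\ge3}2^{1-j}=\frac12$. The series converges geometrically, because $0\le P_j/j\le2^{1-j}$. Comparing it with the series for $-\log(1-y)$ gives

$$\Phi(y)+\tfrac12y^2+\log(1-y)=-\psi(y).$$

Hence $G^*(x)=\sum_i\Phi(x_i)+\frac12(F(x)+|x|^2)$ satisfies $G^*(x)+\sum_i\log(1-x_i)=\Psi(x)$.

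Put $\xi=\zeta/6$. By truncating the series and applying Lemma 4.1, we obtain a plain circuit $G$ with $m(G)\ge0$ and $|G-G^*|\le\xi$. Apply Lemma 4.2 to $G$ and $\xi$. Part (a) follows.

For (b), let $\Lambda(y)=G_\sigma(y)+\sum_i\log(1-y_i)$. We have $\Lambda\le\Psi+\xi$ on $[0,1)^d$, which contains $x-re$. Stability and Lemma 4.2 give

$$\Lambda(x)\ge\Psi(x)-2\xi,\qquad\Lambda(x+re)\le\Lambda(x)+3\xi.$$

Since $G_\sigma$ is affine,

$$\Lambda(x+re)+\Lambda(x-re)-2\Lambda(x)=\log\Big(1-\frac{r^2}{(1-x_i)^2}\Big)\ge-\frac{2r^2}{(1-x_i)^2}.$$

Combining these four inequalities yields (2). $\square$

#### 4.2.3 Step 3: Read the digits of the policy

Blends, the operation $M_k$ and convex combinations all commute with adding $|x|^2$. So they can be applied to realized functions, and they preserve any common lower bound on the slope bounds. We can also add an affine function, which adds its gradient to the slope bound.

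Since $x_j^2=M(0,2x_j-1,1)$, the function $0$ is realized with nonnegative slope bound. The same holds for $-(x_i-z)^2$ when $z\ge0$, using the circuit $2zx_i-z^2+\sum_{j\ne i}x_j^2$.

**Lemma 4.4.** *Let $Y=\bigcup_{l=0}^{2^k}[a+lq,\,a+lq+b]$, for rationals $a\ge0$, $q>0$ and $0\le b\le q$. In time polynomial in $k$ and the sizes of $a,b,q$, one can realize, with nonnegative slope bound, a function $I(x_i)$ such that $I=0$ on $Y$ and $I(y)\le-\frac34\,\mathrm{dist}(y,Y)^2$ everywhere.*

*Proof.* Write $y=x_i$ and $z_\lambda=(1-\lambda)z+\lambda z'$. We use the identity

$$(1-\lambda)(y-z)^2+\lambda(y-z')^2=(y-z_\lambda)^2+\lambda(1-\lambda)(z-z')^2.\tag{3}$$

It shows that

$$D_a\triangleq M_k\big(-(y-a)^2,\,-(y-a-2^kq)^2,\,4^kq^2\big)=\max_{0\le l\le2^k}-(y-a-lq)^2 .$$

Suppose first that $b\le q/3$, and let $I=M(D_a,D_{a+b},b^2)$. This is the maximum, over $\lambda$, left endpoints $z$ and right endpoints $z'$ of the intervals, of

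$$\lambda(1-\lambda)b^2-\big[(1-\lambda)(y-z)^2+\lambda(y-z')^2\big].$$

If $z,z'$ bound the same interval, the expression equals $-(y-z_\lambda)^2$. These pairs contribute exactly $-\mathrm{dist}(y,Y)^2$. For other pairs $|z-z'|\ge2b$, so by (3) the bracket is at least $4\lambda(1-\lambda)b^2$. The bracket is also at least $\mathrm{dist}(y,Y)^2$. The expression is therefore at most $-\frac34\mathrm{dist}(y,Y)^2$.

For larger $b$, split each interval into thirds and take the maximum of the three resulting functions. $\square$

Now consider a grid $z^0+q\{0,\dots,2^k-1\}^d$ with every $z^0_i\ge q/4$. Each grid point is described by $dk$ index bits. A *literal* asserts that bit $j$ of the $i$th index has a given value. The indices satisfying it form runs of length $2^j$ with period $2^{j+1}$. Take the intervals spanned by these runs, pad each by $q/4$ at both ends, and apply Lemma 4.4. We obtain a realized function $I\le0$ with two properties:

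- **(T)** If $|x_i-z_i|\le q/4$ for a grid point $z$ satisfying the literal, then $I=0$.
- **(F)** If a point of $z^0_i+q\mathbb Z$ nearest to $x_i$ violates the literal, its index being read modulo $2^k$, then $I\le-q^2/32$.

For (F), note that $x_i$ is at distance at least $q-q/4-q/2=q/4$ from the padded intervals.

#### 4.2.4 Step 4: Assemble a smooth function

Call $f:\mathcal W\to\mathbb R$ *admissible* if $|f|\le1$, $|\nabla f|\le1$, and $\nabla f$ is $1$-Lipschitz. We assume that $f$ is supplied as a program that evaluates $f$ and $\nabla f$ at rational points, to any requested number of bits, in time bounded by a fixed polynomial in the sizes of the program, the point and the precision.

Let $h=2^{-k}$ be smaller than a suitable constant depending on $d$. Let $\mathcal W^+=[\frac14-h^2,\frac12+h^2]^d$, and write $\bar x$ for the projection of $x$ onto $\mathcal W$.

**Lemma 4.5.** *Given an admissible $f$ and $h$, one can construct in polynomial time a rational $\delta\in(0,h^5]$ and a circuit with slope bound at least $-1$ realizing a function $F$, such that $|F|=O(\delta)$ on $[0,1]^d$ and $F=2\delta\hat f$ on $\mathcal W^+$. Here $\hat f$ is a maximum of finitely many quadratics. For $x\in\mathcal W^+$, we have $\hat f(x)=f(\bar x)+O(h^2)$, and every quadratic attaining the maximum at $x$ has gradient $\nabla f(\bar x)+O(h)$ there.*

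*Proof.* Let $Z=\mathcal W\cap h\mathbb Z^d$. For $z\in Z$, let $a_z$ be the tangent plane of $f+|x|^2$ at $z$, with its coefficients computed to within $h^2$ as multiples of $h^2$. Put

$$f_z=a_z-|x|^2,\qquad\hat a=\max_za_z,\qquad\hat f=\max_zf_z .$$

For $x\in\mathcal W^+$, smoothness gives

$$f(\bar x)-\tfrac32|\bar x-z|^2-O(h^2)\le f_z(x)\le f(\bar x)-\tfrac12|\bar x-z|^2+O(h^2).$$

Some $z\in Z$ lies within $O(h)$ of $\bar x$. Hence $\hat f(x)=f(\bar x)+O(h^2)$, and every maximizing $z$ satisfies $|x-z|\le\rho\triangleq ch$ for an integer $c$ depending only on $d$. The assertion about gradients follows.

It remains to build the circuit. Put $q=8\rho$ and split $Z$ into its $O(1)$ residue classes modulo $q$. Fix a class with least point $z^0$, and extend it to the grid $z^0+q\{0,\dots,2^k-1\}^d$. Set $a_z=a_{z^0}$ at the added points. Around each grid point place an *inner box* of radius $\rho$ and an *outer box* of radius $2\rho=q/4$.

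Expanding coefficients in binary, write

$$a_z=\beta_0+\sum_{l=1}^{n}b_l(z)\beta_l,\qquad b_l(z)\in\{0,1\},\quad n=O(k).$$

Here $\beta_0$ is a fixed affine offset with coefficients $O(1)$. Each other $\beta_l$ is a power of two times $1$ or some $x_i$, so $0\le\beta_l\le O(1)$ on $[0,1]^d$. We use the same $\beta_l$ for all classes.

Each $b_l$ is computable from the index bits in polynomial time. So we can construct a polynomial-size Boolean circuit for it, made of literals and binary AND and OR gates. Let $D$ bound the depths of these circuits. Replace the literals by the functions from Step 3, OR by maximum, and AND by average. This realizes a function $J_l\le0$. By (T), (F) and induction on depth, on the outer box of $z$ we have $J_l=0$ if $b_l(z)=1$, and $J_l\le-2^{-D}q^2/32$ otherwise.

Next apply Lemma 4.4 to the projections of the inner boxes on each axis, and average the $d$ results. This realizes a function $B\le0$ that vanishes on the inner boxes. At points of $[0,1]^d$ outside all outer boxes, $B\le-3\rho^2/(4d)$.

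For a small $\omega>0$, we can now realize

$$U=\frac1{n+1}\Big[B+\omega\beta_0+\sum_{l=1}^n\max(0,\,J_l+\omega\beta_l)\Big].$$

Take $\omega$ to be a sufficiently small constant multiple of $2^{-D}h^5/n$. The slope bound is then at least $-O(\omega)\ge-1$. On the outer box of $z$, the $l$th maximum equals $\omega b_l(z)\beta_l$, so the bracket equals $B+\omega a_z$. Outside the outer boxes, the bracket is at most $-3\rho^2/(4d)+O(n\omega)\le\omega\hat a$. Thus, with $\delta_0=\omega/(n+1)$,

$$U\le\delta_0\hat a\ \text{ on }[0,1]^d,\qquad U=\delta_0a_z\ \text{ on the inner box of }z.$$

Let $U^*$ be the maximum of the functions $U$ for all classes, together with one fixed function $\delta_0a_z$. Then $|U^*|=O(\delta_0)$ on $[0,1]^d$. Every $x\in\mathcal W^+$ lies in the inner box of a maximizing $z$, so $U^*=\delta_0\hat a$ on $\mathcal W^+$.

Finally, divide the output of the circuit by $1+\delta_0$. The new circuit realizes $F=(U^*-\delta_0|x|^2)/(1+\delta_0)$, and the lemma holds with $2\delta=\delta_0/(1+\delta_0)$. The grid is never enumerated, and $\log(1/\omega)=O(D+k)$, so the construction takes polynomial time. $\square$

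### 4.3 Analysis

We first show that the log posterior can reproduce an admissible function without acquiring spurious stationary points. Call $y\in\mathcal W$ an *$\epsilon$-KKT point* of $f$ if, for every $i$,

$$y_i<\tfrac12\Rightarrow\partial_if(y)\le\epsilon,\qquad y_i>\tfrac14\Rightarrow\partial_if(y)\ge-\epsilon .$$

**Theorem 4.6.** *Fix $d\ge1$. Given an admissible $f$ and a rational $\epsilon\in(0,1)$ in binary, one can construct in polynomial time a two-action instance with $d$ observed decisions, and rationals $\delta,\epsilon'>0$, such that:*

*(a) $|\max_\sigma\bar L(x,\sigma)-\delta f(x)|\le\delta\epsilon$ for all $x\in\mathcal W$.*

*(b) From any $\epsilon'$-stable policy $(x,\sigma)$, one can compute in polynomial time an $\epsilon$-KKT point of $f$ within distance $\epsilon$ of $x$.*

*Proof.* Let $h=\Theta(\epsilon)$ be a sufficiently small power of two. Apply Lemma 4.5, put $r=\delta h$, and apply Lemma 4.3 with $\zeta=r^2$. On $\mathcal W^+$ we have $\Psi=\delta\hat f-\sum_i\psi(x_i)$, which gives (a).

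Let $(x,\sigma)$ be $\epsilon'$-stable. Suppose that $x_i\ge\frac12+\frac12h^2$ for some $i$. Use (2) with $e=-e_i$ and step length $s(1-x_i)$, where $s=h^2/8$. By (1) and convexity, $\psi$ grows by at least $sh^2/2$ when $x_i$ increases by this amount. Since $|F|=O(\delta)$,

$$sh^2/2-O(\delta)\le\zeta+2s^2 .$$

This says that $h^4/32=O(h^5)$, which is false for small $h$. So every $x_i<\frac12+\frac12h^2$, and all points within distance $r$ of $x$ lie in $\mathcal W^+$.

For each coordinate direction $e$, integrating the gradient estimate of Lemma 4.5 gives

$$\hat f(x)-\hat f(x-re)=r\big(\nabla f(\bar x)\cdot e+O(h)\big).$$

Take either $e=e_i$ with $x_i\le\frac12$, or $e=-e_i$ with $x_i\ge\frac14+r$. In both cases $x+re\in X$, and $\psi$ contributes a nonnegative amount to $\Psi(x)-\Psi(x-re)$. So (2) gives

$$\delta r\big(\nabla f(\bar x)\cdot e-O(h)\big)\le O(r^2)=O(\delta rh),$$

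that is, $\nabla f(\bar x)\cdot e\le O(h)$. Define $y_i=\frac14$ if $x_i<\frac14+r$, and $y_i=\bar x_i$ otherwise. Then $y$ is an $O(h)$-KKT point at distance $O(h^2)$ from $x$. $\square$

We now locate the point at which stationarity becomes hard. We use Theorem 4.1 of Fearnley *et al* [6], which states that the following problem is hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The input consists of efficiently evaluable arithmetic circuits for a continuously differentiable $g:[0,1]^2\to\mathbb R$ and its gradient, a Lipschitz constant $\Gamma$ for both, and a tolerance, with numbers in binary. The task is to find an approximate KKT point for minimizing $g$. Hardness holds even under the promise that the gradient and Lipschitz constant are correct.

**Theorem 4.7.** *For $d=1$, an exact stationary point of $L$ can be found in polynomial time. For each fixed $d\ge2$, finding an $\epsilon$-stable policy, with $\epsilon$ in binary, is CLS-hard even with two actions.*

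*Proof.* For hardness, apply Theorem 4.6 to the admissible function

$$f(x)=\frac{g(0,0)-g(4x_1-1,\,4x_2-1)}{16\Gamma},$$

with the tolerance divided by $8\Gamma$.

Now let $d=1$, and suppose action $a$ was observed at node $u$. Use dynamic programming to find an optimal action $b$ at $u$, and let $\Delta\ge0$ be its advantage over $a$. If $\Delta=0$, an optimal policy that takes $a$ at $u$ maximizes $L$.

Otherwise, let $u$ take $a$ with probability $p$ and $b$ with probability $1-p$. Let $\sigma_p$ be the deterministic policy that backward induction, with fixed tie-breaking, selects at the other nodes. Let $\mu(p)$ be its probability of reaching $u$. For any fixed choices before $u$, the value is affine in $p$, with slope $-\Delta$ times the probability of reaching $u$. Adding the optimality inequalities for $\sigma_p$ and $\sigma_{p'}$ therefore shows that $\mu$ is nonincreasing.

The best response at $u$ to $\sigma_p$ gives $a$ the probability

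$$T(p)=1/\max\{1,\alpha\Delta\mu(p)\}.$$

This function is nondecreasing. Its values are rationals of polynomially bounded length, so distinct values differ by at least $2^{-\mathrm{poly}(N)}$.

Starting from $[0,1]$, bisect while maintaining an interval $[l,r]$ with $T(l)\ge l$ and $T(r)\le r$. Then $l\le T(l)\le T(r)\le r$, so after polynomially many steps $T(l)$ and $T(r)$ have a common value $p^*$. Monotonicity gives $T(p^*)=p^*$. Under $p^*$ and $\sigma_{p^*}$ every node plays a best response, so the policy is stationary. $\square$

Finally, we determine the cost of global maximization. We use the following consequence of SETH [9]: for no $\kappa<1$ can satisfiability of CNF formulas with $n$ variables and $\nu$ clauses be decided in time $2^{\kappa n}\mathrm{poly}(n,\nu)$.

**Theorem 4.8.** *Fix $d\ge1$, and consider finding an $\epsilon$-optimal policy for an instance with $d$ observed decisions, where $0<\epsilon\le\frac12$.*

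*(a) This can be done in time $\epsilon^{-d/2}\,\mathrm{poly}(N,\log\frac1\epsilon)$.*

*(b) Even with two actions, the problem is NP-hard when $\epsilon$ is in binary. Under SETH, it cannot be solved in time $\epsilon^{-c}\,\mathrm{poly}(N,\log\frac1\epsilon)$ for any $c<d/2$.*

*Proof.* (a) Let $\pi$ maximize $L$. At each observed node, we may assume that at most one undemonstrated action has positive probability, since $L$ is linear in those probabilities. Let $\mu_u$ be the probability of reaching $u$, let $A_{ua}$ be the advantage of $a$ under $\pi$, and let $K_u=\sum_aK_{ua}$. By optimality, $K_{ua}/\pi_{ua}+\alpha\mu_uA_{ua}$ is constant on the support of $\pi_u$. Averaging under $\pi_u$ shows that the constant is $K_u$. Hence

$$\alpha\mu_u\pi_{ua}A_{ua}=K_u\pi_{ua}-K_{ua}.\tag{4}$$

Put $\Gamma=1+2\alpha(H+1)\max_s|R(s)|$. By (4), demonstrated actions have probability at least $1/(d+\Gamma)$.

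At each observed node, express the other positive probabilities as ratios to that of one demonstrated action. There are at most $d$ ratios in total. Round them to floating-point numbers with $k$ significant bits, put $h=2^{-k}$, and renormalize. The new policy has $\pi'_{ua}=\pi_{ua}(1+\xi_{ua})$, where $\xi_{ua}=O(h)$ and $\sum_a\pi_{ua}\xi_{ua}=0$. A trajectory visits at most $d$ observed nodes, so $\mu'_u=\mu_u(1+\eta_u)$ with $\eta_u=O(h)$.

The performance difference identity [10] states that $V(\pi')-V(\pi)=\sum_u\mu'_u\sum_a\pi'_{ua}A_{ua}$. Together with (4), it gives

$$L(\pi')-L(\pi)=\sum_{u,a}K_{ua}\big[\log(1+\xi_{ua})-(1+\eta_u)\xi_{ua}\big]=O(h^2).$$

Choose $h=\Theta(\sqrt\epsilon)$ so that the loss is at most $\epsilon/4$. Then set to zero any ratio of an undemonstrated action that is below $\epsilon/(4d\Gamma)$. This cannot lower the likelihood, and it lowers $\alpha V$ by at most $\epsilon/4$.

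Each ratio now belongs to a known set of size $O(h^{-1}\log(\Gamma/\epsilon))$. Enumerate the ratios and the choice of undemonstrated action at each observed node. Complete each candidate by dynamic programming, evaluate $L$ to within $\epsilon/4$, and return the best.

(b) Given a CNF formula with $n$ variables and $\nu$ clauses, put $k=\lceil n/d\rceil$ and $q=2^{-k-2}$. Identify the variables with index bits of the grid $(\frac14,\dots,\frac14)+q\{0,\dots,2^k-1\}^d\subset\mathcal W$. Using the functions of Step 3, realize

$$F=\frac1\nu\sum_{\text{clauses}}\ \max_{\text{literals of the clause}}I .$$

If the formula is satisfiable, then (T) gives a grid point with $\Psi=0$. Otherwise, for every $x$, the assignment read from a nearest lattice point violates some clause. By (F), $\Psi\le-q^2/(64\nu)$ everywhere.

Apply Lemma 4.3 with $\zeta=\epsilon=q^2/(256\nu)$. An $\epsilon$-optimal policy has $\bar L\ge-2\epsilon$ in the first case and $\bar L\le-3\epsilon$ in the second. Evaluating $\bar L$ to within $\epsilon/3$ decides satisfiability, which proves NP-hardness. Since $1/\epsilon=O(\nu4^{n/d})$, an algorithm with exponent $c$ would decide satisfiability in time $2^{(2c/d)n}\mathrm{poly}(n,\nu)$. $\square$

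## 5 Examples

We now turn to alternating maximization (Algorithm 1 of [13]). A *sweep* maximizes $L$ exactly over the policy at time $0$, then at time $1$, and so on through time $H$. We run the sweeps without a stopping rule. Both examples have one observed decision, and neither needs a complexity assumption.

### 5.1 Convergence to a suboptimal point

Let $\alpha=11$. With probability $10/11$ the process starts at a state where it can either exit with reward $0.7$ or proceed to a state $o$. Otherwise it starts at $o$ and waits one step. At time $1$, the demonstrated action at $o$ earns $0$ and the other action earns $1$. If $y$ is the probability of proceeding and $p$ is that of the demonstrated action, then

$$L=\log p+(1+10y)(1-p)+7(1-y).$$

From any initial $p>0.3$, the algorithm sets $y=0$, then $p=1$, and stays there with $L=7$. But $(y,p)=(1,\frac1{11})$ gives $10-\log11>7.6$. So the hoped-for global convergence fails.

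### 5.2 Slow convergence

By Theorem 4.7, bisection finds a stationary point quickly when $d=1$. Alternating maximization need not even come close to one.

**Theorem 5.1.** *For every $n\ge1$ there is a two-action instance of size $\mathrm{poly}(n)$, with one observed decision, in which every stationary policy gives the demonstrated action probability below $\frac23$. Yet if the initial policy gives every action probability at least $2^{-n}$, then alternating maximization, with any tie-breaking, gives that action probability above $0.9$ after each of its first $2^n$ sweeps.*

*Proof.* Put $\delta=2^{-n-12}$ and $\zeta=\delta^2/100$. Follow the proof of Lemma 4.3 for $F(x)=2\delta x$, so that $\Psi(x)=\delta x-\psi(x)$. It produces a plain circuit $G$ within $\zeta/6$ of $\delta x+\Phi(x)+x^2/2$.

The function $\Phi+x^2/2$ is convex and equals $-\log(1-x)$ on $[0,\frac12]$. Let $g_0$ be its tangent at $\frac14$, lowered by an amount in $[\delta,2\delta]$ that makes the coefficients rational. Then $-1\le g_0\le G\le3$ on $[0,1]$. Before applying Lemma 4.2, replace $G$ by

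$$\max\big(g_0,\ \max(G,\,-5\cdot2^n)\big).$$

This computes the same function and has nonnegative slope bound, so the conclusions of Lemma 4.3 still hold.

If a stationary policy had $x\le\frac12$, then (2) with $e=1$ and $r=\delta/16$ would give $\delta^2/16\le\zeta+\delta^2/32$, which is false. So all stationary policies have $p<\frac23$.

In the first sweep, the outer maximum is updated before the inner one. At that moment the inner gate evaluates to at most $3-5<g_0$, so the outer gate selects $g_0$. The subsequent update of $x$ therefore maximizes a function within $\zeta$ of $g_0(x)+\log(1-x)$. The latter is $1$-strongly concave, and its maximum is at $\frac14$ and is at least $-2\delta$. After the first sweep, then,

$$x\le\tfrac14+2\sqrt\zeta=\tfrac14+\tfrac\delta5,\qquad\bar L\ge-3\delta .$$

Every policy has $\bar L\le\delta+\zeta\le2\delta$, so all later updates together gain at most $5\delta$. By strong concavity in $x$, an update that moves $x$ by $\Delta$ gains at least $\Delta^2/2$. The squared movements thus sum to at most $10\delta$. By Cauchy–Schwarz, throughout the next $2^n$ sweeps,

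$$x\le\tfrac14+\tfrac\delta5+\sqrt{10\cdot2^n\delta}<0.3 .$$

Hence $p=\frac43(1-x)>0.9$. $\square$

The proof uses the assumption on the initial policy for only one action at one node. A uniformly random initialization therefore suffices with probability $1-2^{-n}$.

## 6 Summary and Future Work

We have shown that a value-based prior can shape the log posterior of a few observed decisions almost arbitrarily, at a small enough scale. This limits both of the natural improvements to the guarantee of Syed and Schapire. At high accuracy, global maximization is hard from the first observed decision, and stationarity is hard from the second. For each fixed $d$, a grid search combined with dynamic programming has the best possible exponent in $1/\epsilon$, assuming SETH.

These are worst-case results, and they are consistent with the fast convergence reported in [13]. Several questions remain. First, we do not know the optimal exponent in $1/\epsilon$ for finding a stable policy when $d\ge2$. Second, our MDPs use time-dependent transitions and very small probabilities, and it would be useful to know what survives without them. Finally, one could ask whether a small random perturbation of the MDP is enough to make alternating maximization converge quickly.
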